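# Beyond weighted least squares: efficient estimation of multivariate count autoregressions with a smooth unknown conditional law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most observation-driven models for count and binary time series, the conditional distribution depends on the past only through the conditional mean. Weighted least squares does not exploit this restriction. For the linear recursion of order (1,1), the semiparametric efficiency bound of the mean parameters is derived when the distribution is otherwise unknown, with or without Poisson margins, and an estimator attaining the bound is constructed. The distribution is assumed to be positive and to lie in a known regularity class. The process must be geometrically stable with all moments finite, and the coefficient matrices present in the recursion must be nonsingular. No density is assumed for the stationary law of the conditional mean, and no smoothness for the regression that enters the efficient score. Even with the true conditional covariance, weighted least squares misses the bound with Poisson margins for every nonsingular Gaussian waiting-time copula other than independence. For other dependence structures its loss can be arbitrarily large. In models with feedback it can also miss the bound with unknown margins.

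## 1 Introduction

Multivariate count and binary series are commonly described by a recursion for the conditional mean $\lambda_t$. A leading example is the Poisson autoregression of Fokianos et al. (2020). The joint conditional distribution is difficult to specify and to evaluate, so the mean parameters are usually estimated by quasi-likelihood. Aknouche and Francq (2023) improved on this by two-stage weighted least squares, and Armillotta (2023) introduced its multivariate version, the MWLSE. With a correctly specified conditional covariance $V_t$, the MWLSE has asymptotic variance $G^{-1}$, where

$$G=\mathrm E[J_t'V_t^{-1}J_t],\qquad J_t=\partial\lambda_t(\theta_0)/\partial\theta'.$$

This is the usual benchmark when nothing but the conditional mean is known; see Wefelmeyer (1996) for Markov chains. It agrees with the likelihood bound in linear exponential families (Armillotta, 2023, Thm. 3).

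The models to which these estimators are applied usually contain two further pieces of information:

1. The conditional distribution depends on the past only through $\lambda_t$.
2. Its margins are often known to be Poisson.

Neither requires a model for the cross-sectional dependence. This paper determines how much precision they provide, and how to obtain it. Under the regularity conditions A1–A3 below, Theorem 1 gives the efficiency bound. The part of $J_t$ that is not a function of $\lambda_t$ receives the full Fisher information, although the likelihood is unknown. Theorem 2, the main result, constructs an estimator attaining the bound. It requires a root-$T$ first stage, a known regularity class, and a feedback matrix that is nonsingular or absent.

The form of the bound has precedents. Residuals such as $J_t-\mathrm E(J_t\mid\lambda_t)$ appear in index models for independent data (Klein and Spady, 1993; Ma and Zhu, 2013). Drost and Werker (2004) found an efficient score with the same two-part form for durations whose innovation law depends on a given $\sigma$-field. The use of marginal information goes back to Bickel et al. (1991) and Chen et al. (2006).

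The difficulty here is attainment. Adaptive methods for location-scale series (Drost et al., 1997) recover independent innovations, which is not possible with counts. Methods for index models typically assume that the index has a density and that regressions on it are smooth. Here the index is a geometric sum of integers. Its law can be fractal, and no convergence rate is available for estimating $\mathrm E(J_t\mid\lambda_t)$.

The proposed solution is a recursion whose residuals are predictable and almost exactly orthogonal, in the sample, to smooth functions of the index. Replacing a nuisance rate by balance is an idea used by Hirshberg and Wager (2021) for independent data. Their weights depend on the whole design, which in an autoregression includes functions of future responses. Sequential kernel methods (Vovk, 2007) give an imbalance of order $\sqrt T$. The present problem needs $o_p(\sqrt T)$, at an estimated index.

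Section 2 derives the bound and Section 3 presents the estimator. Section 4 treats specific models and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Inefficiency of weighted least squares

Fix $\underline c>0$. For counts let $\mathcal Y=\{0,1,\dots\}^d$ and $\Lambda=[\underline c,\infty)^d$. For binary data let $\mathcal Y=\{0,1\}^d$ and $\Lambda=[\underline c,1-\underline c]^d$, with $\underline c<1/2$. With $\mathcal F_t=\sigma(Y_s,s\le t)$, consider

$$\mathrm P(Y_t=y\mid\mathcal F_{t-1})=p_0(y\mid\lambda_t),\qquad \lambda_t(\theta)=c+A\lambda_{t-1}(\theta)+BY_{t-1},\tag{1}$$

where $\lambda_t=\lambda_t(\theta_0)$. The parameter $\theta\in\Theta\subset\mathbb R^m$ collects $c$ and the entries of $A$ and $B$ that are not fixed at zero. The function $p_0$ is unknown, and two models are studied:

- **Model M:** $p(\cdot\mid\lambda)$ has mean $\lambda$.
- **Model P** (counts): $p(\cdot\mid\lambda)$ has Poisson margins with means $\lambda_1,\dots,\lambda_d$.

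Throughout, $|\cdot|$ is the Euclidean norm and $\rho(\cdot)$ the spectral radius. Symmetric matrices are ordered by positive semi-definiteness.

Fix integers $r\ge2$ and $\nu>r+d/2$, and a constant $L\ge1$. Let $\mathcal P_L$ be the class of positive members of the model with $\nu+1$ continuous derivatives in $\lambda$ such that, for all $y$ and $\lambda$,

$$|\partial_\lambda^\alpha\log p(y\mid\lambda)|\le L(1+|y|+|\lambda|)^L\quad\text{for all derivatives of order }0,\dots,\nu+1,\tag{2}$$

$$\sum_y \exp\Big\{\frac{|y|}{L(1+|\lambda|)}\Big\}\,p(y\mid\lambda)\le L.\tag{3}$$

In Model P the dependence must also be nondegenerate. Under each $p(\cdot\mid\lambda)$, for all square integrable $g_i$,

$$\operatorname{Var}\Big(\sum_i g_i(Y_i)\Big)\ge L^{-1}\sum_i\operatorname{Var}g_i(Y_i).\tag{4}$$

The process $X_t=(\lambda_t,J_t)$ is a Markov chain. Denote its transition operator by $Q$. The following conditions are imposed at the true parameter.

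**A1.** $\Theta$ is open. For every $\theta\in\Theta$, $\rho(A)<1$ and the recursion maps $\Lambda$ into itself. The matrix $B_0$ is nonsingular. The process $\{Y_t\}$ is stationary and ergodic, with finite moments of all orders.

**A2.** There are $C<\infty$ and $\varrho<1$ such that $\operatorname{Lip}(Q^kg)\le C\varrho^k\operatorname{Lip}(g)$ for all $k$ and all Lipschitz $g$.

**A3.** $p_0\in\mathcal P_L$. In Model P, inequality (4) holds under $p_0$ for arbitrary functions $g_i$, infinite variances being allowed.

Let $s_p(y\mid\lambda)=\nabla_\lambda\log p(y\mid\lambda)$. Let $\mathcal A_\lambda$ be the following space of functions, which have mean zero throughout the model:

- In Model M it consists of the functions $\beta'(y-\lambda)$.
- In Model P it consists of the sums $\sum_i g_i(y_i)$, with $g_i$ centred and square integrable under the Poisson$(\lambda_i)$ law.

Let $a_p(\cdot\mid\lambda)$ be the componentwise projection of $s_p(\cdot\mid\lambda)$ on $\mathcal A_\lambda$ in $L^2(p(\cdot\mid\lambda))$. At $p=p_0$ the subscript is dropped, and the covariance matrices of $Y$, $s$ and $a$ are denoted by $V(\lambda)$, $\mathcal I(\lambda)$ and $\mathcal K(\lambda)$. A subscript $t$ means evaluation at $\lambda_t$ and $Y_t$.

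Differentiating $\sum_y y\,p_0(y\mid\lambda)=\lambda$ shows that the projection of $s$ on linear functions is $V^{-1}(y-\lambda)$. Hence $V^{-1}\le\mathcal K\le\mathcal I$, with $\mathcal K=V^{-1}$ in Model M. Put $\bar J_t=\mathrm E(J_t\mid\lambda_t)$ and

$$\psi_t=(J_t-\bar J_t)'s_t+\bar J_t'a_t,\qquad I_*=\mathrm E[\psi_t\psi_t'].\tag{5}$$

The matrix $I_*$ is written $I_M$ or $I_P$ when the model needs to be indicated.

Local alternatives have the form $(\theta_0+h/\sqrt T,\ p_0+q/\sqrt T)$. Here $q(y\mid\lambda)$ is smooth, compactly supported in $(y,\lambda)$, and preserves the constraints of the model. For any $L'>L$ these alternatives eventually belong to $\mathcal P_{L'}$. Inference is conditional on the presample, whose law is held fixed. An estimator is *regular* if its normalized error has the same limit law under all such alternatives.

**Theorem 1.** *Under A1–A3, $G$ is positive definite and*

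$$I_*=G+\mathrm E\big[J_t'(\mathcal K_t-V_t^{-1})J_t\big]+\mathrm E\big[(J_t-\bar J_t)'(\mathcal I_t-\mathcal K_t)(J_t-\bar J_t)\big].\tag{6}$$

*The limit law of every regular estimator of $\theta$ is a convolution of $N(0,I_*^{-1})$ with another law. For every symmetric, continuous, bowl-shaped loss, the local asymptotic minimax risk of any estimator is at least the risk of $N(0,I_*^{-1})$.*

The two corrections in (6) are positive semi-definite. The first is the value of knowing the margins. The second is the value of knowing that the past acts only through $\lambda_t$. Both vanish in a linear exponential family, where $\mathcal I=V^{-1}$.

Without feedback, that is when $A\equiv0$, the intensity determines $Y_{t-1}$ and the second correction is zero. With feedback, different histories can produce the same intensity. The next result gives a sufficient condition for this to matter. Shannon entropy is denoted by $H$.

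**Proposition 1.** *Assume A1 and A3, with $A_0$ nonsingular. Let $S$ be the residual covariance matrix in the linear regression of $Y_{t-1}$ on $(1,\lambda_t,J_t)$. If*

$$H(Y_t\mid\lambda_t)+\log|\det A_0|>\tfrac12\log\det\{2\pi e(S+\mathrm{Id}/12)\},\tag{7}$$

*then $\mathrm P(J_t\ne\bar J_t)>0$. For $d=1$, condition (7) is*

$$\frac{e^{2H(Y_t\mid\lambda_t)}}{2\pi e}>A_0^2\,\mathrm EV_t+\frac1{12A_0^2}.\tag{8}$$

The left side of (8) is the conditional entropy power, which equals the variance for a homoskedastic Gaussian variable. Proposition 4 verifies (8) in a standard count model.

## 3 A balanced two-stage estimator

Let $\tilde\theta$ be a first-stage estimator, rounded to the grid $T^{-1/2}\mathbb Z^m$. Compute $\tilde\lambda_t$ and its derivative $\tilde J_t$ from the recursion at $\tilde\theta$, starting at any fixed point of $\Lambda$. Set

$$n=\lfloor\sqrt T\rfloor,\qquad\tau=T^{1/8},\qquad w(\lambda)=(1+|\lambda|^2)^{L(\nu+1)+d}.$$

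The second stage has three steps.

**Pilot distribution.** Choose $\hat p\in\mathcal P_L$, measurably, to minimize within $1/n$ the criterion

$$\frac1n\sum_{t\le n}\sum_y\big(1\{Y_t=y\}-p(y\mid\tilde\lambda_t)\big)^2.\tag{9}$$

**Balanced residuals.** Let $\mathcal H$ be the $L^2$ Sobolev space of order $\nu$ on $\Lambda$. It embeds continuously in the space of functions with bounded continuous derivatives up to order $r$. Thus $f(\lambda)=\langle f,\phi(\lambda)\rangle$ for a bounded Lipschitz map $\phi:\Lambda\to\mathcal H$. Scale the norm so that $\|\phi(\lambda)\|^2\le1/2$. Define

$$\phi_t=\phi(\tilde\lambda_t),\qquad\hat\Sigma_j=\frac1j\sum_{t\le j}\phi_t\otimes\phi_t,\qquad D=(\mathrm{Id}+\tau\hat\Sigma_n)^{-1}.$$

Starting from $f_{n+1}=0$, run the following recursion for $t>n$, separately for each entry of $\tilde J_t$:

$$e_t=w(\tilde\lambda_t)\tilde J_t-f_t(\tilde\lambda_t),\qquad f_{t+1}=f_t+e_tD\phi_t,\qquad R_t=e_t/w(\tilde\lambda_t).\tag{10}$$

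Only the Gram matrix of the $\phi_t$ is needed to compute (10). In a model without feedback, set $R_t=0$ instead.

**Update.** Put

$$\hat\psi_t(y)=R_t'\,s_{\hat p}(y\mid\tilde\lambda_t)+(\tilde J_t-R_t)'\,a_{\hat p}(y\mid\tilde\lambda_t),\qquad \omega_t=\min\{1,(T+1-t)/n\},$$

and define

$$\hat I=\frac1T\sum_{t>n}\hat\psi_t(Y_t)\hat\psi_t(Y_t)',\qquad\hat\theta=\tilde\theta+\hat I^{-1}\frac1T\sum_{t>n}\omega_t\hat\psi_t(Y_t).\tag{11}$$

If $\tilde\theta\notin\Theta$ or $\hat I$ is singular, set $\hat\theta=\tilde\theta$.

### 3.1 Asymptotic results

Two further conditions are needed.

**B1.** Either the model has $A\equiv0$, or $A_0$ is nonsingular and $\rho(A_0)^r\rho(A_0^{-1})<1$.

**B2.** $\sqrt T(\tilde\theta-\theta_0)=O_p(1)$.

For a nonsingular $A_0$, condition B1 holds once $r$ is large enough. If $A_0$ is a nonzero multiple of the identity, $r=2$ suffices. Conditions under which least squares satisfies B2 are given by Armillotta (2023, Thm. 1).

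**Theorem 2.** *Under A1–A3 and B1–B2, in either model, $\hat I\to I_*$ in probability and*

$$\sqrt T(\hat\theta-\theta_0)=I_*^{-1}\frac1{\sqrt T}\sum_{t=1}^T\psi_t+o_p(1)\ \xrightarrow{d}\ N(0,I_*^{-1}).$$

*The estimator is regular, and therefore efficient.*

The theorem assumes no density for $\lambda_t$ and no continuity for $\bar J_t$ as a function of $\lambda_t$. Its proof uses no convergence rate for $\hat p$. By (6), the estimator is asymptotically at least as precise as the MWLSE with the true covariance, and it needs no working covariance.

## 4 Examples

Consider the construction of Fokianos et al. (2020) with a Gaussian copula. At each date draw independent vectors $Z_l\sim N(0,\Gamma_l)$, $l\ge1$, where the $\Gamma_l$ are correlation matrices with $\Gamma_l\ge\delta\,\mathrm{Id}$ for some $\delta>0$. Set

$$W_{i,l}=-\log\{1-\Phi(Z_{i,l})\},\qquad Y_{i,t}=\max\Big\{k\ge0:\sum_{l\le k}W_{i,l}\le\lambda_{i,t}\Big\}.\tag{12}$$

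The case $\Gamma_l=\Gamma$ is the model simulated by Armillotta (2023, Sec. 5).

**Proposition 2.** *In (12), let $\Theta$ be an open set on which $c_i\ge\underline c$, the entries of $A$ and $B$ are nonnegative, and $\rho(A+B)<1$. Let $B_0$ be nonsingular.*

*(i) For every $\nu$, conditions A1–A3 hold in both models when $L$ is large enough.*

*(ii) If $\Gamma_l=\Gamma\ne\mathrm{Id}$, then $I_P\ne G$. If also $d=2$, then $I_P-G$ is positive definite, and $I_M\ne G$ whenever $A_0$ is nonsingular and (7) holds.*

Thus no choice of weights makes the MWLSE efficient in Model P at such a copula. In the bivariate case, under B1–B2, estimator (11) has a strictly smaller asymptotic variance for every nonzero linear combination of the parameters. There is also no universal limit on the size of the improvement.

**Proposition 3.** *For every $K$ there is a bivariate model (12), satisfying A1–A3 and B1, and a vector $\beta$ such that $\beta'G^{-1}\beta>K\beta'I_P^{-1}\beta$.*

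The last example shows that a gain is possible for a single series whose distribution is unknown. It uses an overdispersed Hermite distribution.

**Proposition 4.** *Let $d=1$ and $Y_t=N_t(\lambda_t/2)+2N_t'(\lambda_t/4)$, where all $N_t,N_t'$ are independent unit Poisson processes. Let $c_0>\underline c$, $A_0,B_0>0$ and $A_0+B_0<1$. Then A1–A3 and B1 hold in Model M, for $\Theta$ a neighbourhood of $\theta_0$ and $L$ large enough. Moreover, $I_M\ne G$ for all sufficiently large $c_0$.*

## 5 Conclusions

The efficiency bound has been derived and attained for count and binary autoregressions whose conditional law is a smooth unknown function of the conditional mean. Formula (6) gives the exact information that optimally weighted least squares leaves unused.

The gain depends on restriction (1). If the conditional law depends on other features of the past, Theorem 2 does not apply, whereas the MWLSE remains valid. Conversely, a smaller model, such as a known copula family, may admit further gains. The estimator requires a known class $\mathcal P_L$, and its finite-sample behaviour has not been studied here.

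## Appendix A

Constants $C$ may change from line to line. Write $\mu$ for the law of $\lambda_t$, $\mathcal S$ for its support and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Conditions (2) and (3) justify all differentiations of sums over $y$.

### A.1 Auxiliary results

Let $\bar{\mathcal P}$ be the closure of $\mathcal P_L$ under locally uniform convergence of each $p(y\mid\cdot)$ and its derivatives up to order $\nu$.

**Lemma 1.** *The set $\bar{\mathcal P}$ is compact. Under A3, the maps*

$$(p,\lambda)\mapsto s_p(\cdot\mid\lambda)\sqrt{p_0(\cdot\mid\lambda)},\qquad(p,\lambda)\mapsto a_p(\cdot\mid\lambda)\sqrt{p_0(\cdot\mid\lambda)}$$

*are continuous from $\bar{\mathcal P}\times\Lambda$ into $\ell^2$, with norms at most $C(1+|\lambda|)^{2L+1}$. The function $a_p(\cdot\mid\lambda)$ depends on $p$ only through $p(\cdot\mid\lambda)$.*

*Proof.* Compactness follows from (2) and the Arzelà–Ascoli theorem. Limits are positive and satisfy (3), as well as (2) up to order $\nu$. Uniform integrability, given by (3), preserves total mass, means and margins. It also gives the assertions about $s_p$.

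In Model M, $a_p=V_p^{-1}(y-\lambda)$. The covariance $V_p$ is continuous and positive definite, and $V_p^{-1}\le \mathrm E_p[s_ps_p']\le C(1+|\lambda|)^{2L}\mathrm{Id}$. The assertions follow.

In Model P, let $o_i$ be the Poisson$(\lambda_i)$ probability function. For $\alpha=(\alpha_1,\dots,\alpha_d)\in(\ell^2)^d$ define

$$(U_{p,\lambda}\alpha)(y)=\sqrt{p(y\mid\lambda)}\,\sum_i\alpha_i(y_i)/\sqrt{o_i(y_i)}.$$

These operators have norm at most $\sqrt d$. They and their adjoints are strongly continuous in $(p,\lambda)$, as is checked on coordinate vectors using Scheffé's lemma. Let $\Pi_\lambda$ project each $\alpha_i$ off $\sqrt{o_i}$. By (4), which passes to limits,

$$O=\Pi_\lambda U_{p,\lambda}^*U_{p,\lambda}\Pi_\lambda+\mathrm{Id}-\Pi_\lambda\ge L^{-1}\mathrm{Id}.$$

Hence $O^{-1}$ is bounded and strongly continuous. Differentiating the margins gives

$$\mathrm E_p(s_{p,j}\mid Y_i)=1\{i=j\}(Y_i/\lambda_i-1).\tag{A.1}$$

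Therefore $v_j=U_{p,\lambda}^*(s_{p,j}\sqrt p)$ does not depend on $p$, and is bounded and continuous in $\lambda$. The normal equations give $a_{p,j}\sqrt{p_0}=U_{p_0,\lambda}O^{-1}v_j$, which proves the claims. ∎

The next lemma shows that gradients are determined by values on $\mathcal S$, even when $\mathcal S$ has empty interior.

**Lemma 2.** *Assume A1, A3 and B1, with $A_0$ nonsingular. If $f\in C^r(\Lambda)$ vanishes on $\mathcal S$, so does $\nabla f$. Consequently, for each $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$\|\nabla f\|_\mu^2\le\varepsilon\|f\|^2+C_\varepsilon\|f\|_\mu^2,\qquad f\in\mathcal H.\tag{A.2}$$

*Proof.* Drop the subscript zero on $c,A,B$. Positivity of $p_0$ and stationarity imply $c+A\mathcal S+By\subset\mathcal S$ for every $y$. Thus $\mathcal S$ contains a finite set

$$\mathcal Z=x_0+\sum_{j=0}^{r-1}A^jB\{0,1\}^d.$$

No nonzero polynomial of degree $l<r$ vanishes on $\mathcal Z$. Indeed, take successive differences along one column of each of $B,AB,\dots,A^{l-1}B$. All these matrices are invertible, so the $l$-th derivative of the polynomial would be zero. Hence the maximum of the absolute value on $\mathcal Z$ is a norm on polynomials of degree below $r$.

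Fix a realization with all $\lambda_t\in\mathcal S$ and with $\lambda_{t-k}$ bounded along a subsequence $k\to\infty$. Almost every realization has these properties. The map $z\mapsto\lambda_t+A^k(z-\lambda_{t-k})$ sends $\mathcal S$ into itself.

Compose this map with the Taylor polynomial of $f$ of degree $r-1$ at $\lambda_t$. Along the subsequence, the resulting polynomial is $O(\|A^k\|^r)$ on $\mathcal Z$, so all its coefficients are of that order. Its gradient at $\lambda_{t-k}$ is $(A^k)'\nabla f(\lambda_t)$. By B1,

$$|\nabla f(\lambda_t)|\le C\|A^{-k}\|\,\|A^k\|^r\to0.$$

Continuity extends this conclusion to all of $\mathcal S$.

If (A.2) failed, there would be $f_j$ with $\|f_j\|=1$, $\|f_j\|_\mu\to0$ and $\|\nabla f_j\|_\mu^2\ge\varepsilon$. Along a weakly convergent subsequence, values and gradients converge pointwise and boundedly. The limit contradicts the first assertion. ∎

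Until the end of the proof of Theorem 2, $\tilde\theta$ is replaced by a deterministic sequence $\theta_0+h_T/\sqrt T$ with $h_T$ bounded. Then $R_t$ and $\hat\psi_t(\cdot)$ are $\mathcal F_{t-1}$-measurable for $t>n$. The geometric series for $\lambda_t(\theta)$ and A1 give, in every $L^j$ norm and after increasing $\varrho<1$ if necessary,

$$|\tilde\lambda_t-\lambda_t|+|\tilde J_t-J_t|=O(T^{-1/2}+\varrho^t),\qquad \tilde\lambda_t-\lambda_t-\frac{J_th_T}{\sqrt T}=O(T^{-1}+\varrho^t).\tag{A.3}$$

Sums over $t$ without limits run over $n<t\le T$.

**Lemma 3.** *Assume A1–A3 and B1, with $A_0$ nonsingular. Then*

$$\frac1T\sum_t\mathrm E\big[w(\tilde\lambda_t)^2|R_t-(J_t-\bar J_t)|^2\big]\to0,\tag{A.4}$$

*and, for each entry of $e_t$,*

$$\Big\|\sum_t\omega_te_t\phi_t\Big\|=o_p(\sqrt T).\tag{A.5}$$

*Proof.* Fix an entry. Let $u_t$ and $\tilde u_t$ be that entry of $w(\lambda_t)J_t$ and of $w(\tilde\lambda_t)\tilde J_t$, and put $\bar u_t=\mathrm E(u_t\mid\lambda_t)$. Set $e_t=0$ and $f_t=0$ for $t\le n$. Let $k=\lceil\log^2T\rceil$ and $\ell_t=\langle\phi_t,D\phi_t\rangle\le1/2$.

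By A2, every $\mathcal F_{t-j-1}$-measurable random Lipschitz function $g$ satisfies

$$\Big|\mathrm E\{g(X_t)\mid\mathcal F_{t-j-1}\}-\int g\,d\mathrm P_{X_t}\Big|\le C\varrho^j(1+|X_{t-j}|)\operatorname{Lip}(g).\tag{A.6}$$

For $j=k$ this error is negligible whenever $\operatorname{Lip}(g)$ grows polynomially in $T$ in $L^2$.

*Step 1: the leverages are small.* Let $\Sigma=\int\phi\otimes\phi\,d\mu$. The map $\phi\otimes\phi$ is bounded and Lipschitz in Hilbert–Schmidt norm, so (A.6) makes its autocovariances summable. Together with (A.3), this gives

$$\mathrm E\|\hat\Sigma_j-\Sigma\|^2\le C/j,\qquad j\le T.\tag{A.7}$$

Take a grid of mesh $1/M$ in $\Lambda\cap[0,M]^d$. The vectors $D^{1/2}\phi(x)$, with $x$ in the grid, span a space of dimension at most $CM^{2d}$. The expected squared distance of $D^{1/2}\phi_t$ from this space is at most $CM^{-2}$. Also,

$$\|D^{1/2}\hat\Sigma_TD^{1/2}\|\le\tau^{-1}+\|\hat\Sigma_T-\hat\Sigma_n\|.$$

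Decompose $D^{1/2}\phi_t$ orthogonally along that space and take $M=\tau^{1/(2d+2)}$. Then

$$\frac1T\sum_t\mathrm E\ell_t\le C(M^{2d}\tau^{-1}+M^{-2})\le C\tau^{-1/(d+1)}.\tag{A.8}$$

*Step 2: an energy identity.* Write $\|f\|_*^2=\langle f,D^{-1}f\rangle$, so that $\|f\|^2\le\|f\|_*^2\le(1+\tau)\|f\|^2$. For $g\in\mathcal H$ put $z_t=\tilde u_t-g(\tilde\lambda_t)$. Recursion (10) gives

$$\|f_{t+1}-g\|_*^2-\|f_t-g\|_*^2=2e_t(z_t-e_t)+\ell_te_t^2.$$

Summing, as in the usual analysis of gradient descent (Cesa-Bianchi et al., 1996), yields

$$\|f_{j+1}-g\|_*^2+\sum_{t=n+1}^j\big\{(z_t-e_t)^2+(1-\ell_t)e_t^2\big\}=\|g\|_*^2+\sum_{t=n+1}^jz_t^2.\tag{A.9}$$

With $g=0$, it follows that $\max_t\|f_t\|^2$, $\sum_tf_t(\tilde\lambda_t)^2$ and $\sum_te_t^2$ are each at most $2\sum_t\tilde u_t^2$. They are therefore $O(T)$ in every moment norm.

*Step 3: lagging the predictor and removing the index error.* We have

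$$|f_{t-k}(\lambda_t)|\le|f_t(\tilde\lambda_t)|+C\|f_t\|\,|\tilde\lambda_t-\lambda_t|+\sum_{j=t-k}^{t-1}|e_j|.$$

Square this inequality and use Step 2, (A.3), and (A.6) for $f_{t-k}^2$. Since also $\|f_{t+1}-f_{t-k}\|\le\sum_{j=t-k}^t|e_j|$, the result is

$$\sum_t\mathrm E\big(\|f_{t-k}\|_\mu^2+\|f_{t+1}\|_\mu^2\big)=O(Tk^2).\tag{A.10}$$

Inequality (A.2), followed by (A.6) for $|\nabla f_{t-k}|^2$, now gives

$$\frac1T\sum_t\mathrm E|\nabla f_{t-k}(\lambda_t)|^2=o(T).$$

By Taylor's formula and $|\langle D\phi_j,\phi_t\rangle|\le\sqrt{\ell_t}$,

$$|f_t(\tilde\lambda_t)-f_{t-k}(\lambda_t)|\le\sqrt{\ell_t}\sum_{j=t-k}^{t-1}|e_j|+|\nabla f_{t-k}(\lambda_t)|\,|\tilde\lambda_t-\lambda_t|+C\|f_{t-k}\|\,|\tilde\lambda_t-\lambda_t|^2.$$

By the Cauchy–Schwarz inequality, the averaged expectations of the three terms are $O(k\tau^{-1/(2d+2)})$, $o(1)$ and $O(T^{-1/2})$. Hence

$$\frac1T\sum_t\mathrm E\big|e_t-\{u_t-f_{t-k}(\lambda_t)\}\big|\to0.\tag{A.11}$$

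*Step 4: the recursion does not overfit.* Fix $K$. The map $x\mapsto x^2\wedge K$ is Lipschitz. Approximate $u_t$ in $L^1$ by a bounded Lipschitz function of $X_t$. Then (A.11) and (A.6) allow $X_t$ to be replaced by a copy independent of $f_{t-k}$. It follows that

$$\liminf_T\frac1T\sum_t\mathrm E(e_t^2\wedge K)\ge\mathrm E\Big[\inf_{x\in\mathbb R}\mathrm E\{(u_t-x)^2\wedge K\mid\lambda_t\}\Big].$$

For any fixed law with finite variance, the inner infimum increases to that variance as $K\to\infty$, because near-minimizers stay bounded and Fatou's lemma applies. Now use $(1-\ell_t)e_t^2\ge e_t^2\wedge K-K\ell_t$, together with (A.8) and $n=o(T)$. This gives

$$\liminf_T\frac1T\sum_{t=n+1}^{T-n}\mathrm E(1-\ell_t)e_t^2\ge\mathrm E(u_t-\bar u_t)^2.$$

Insert this bound in (A.9). The limit superior of each of

$$\frac1T\max_{T-n<j\le T}\mathrm E\|f_{j+1}-g\|^2,\qquad\frac1T\sum_t\mathrm E(z_t-e_t)^2$$

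is then at most $\mathrm E\{u_t-g(\lambda_t)\}^2-\mathrm E(u_t-\bar u_t)^2=\mathrm E\{\bar u_t-g(\lambda_t)\}^2$. Since $\mathcal H$ is dense in $L^2(\mu)$,

$$\max_{T-n<j\le T}\mathrm E\|f_{j+1}\|^2=o(T),\qquad\frac1T\sum_t\mathrm E(e_t-u_t+\bar u_t)^2\to0.\tag{A.12}$$

The second limit and (A.3) prove (A.4).

*Step 5: balance.* By (10), $\sum_{t=n+1}^je_t\phi_t=D^{-1}f_{j+1}$. The weights $\omega_t$ average these partial sums:

$$\sum_t\omega_te_t\phi_t=\frac1n\sum_{j=T-n+1}^T(\mathrm{Id}+\tau\hat\Sigma_n)f_{j+1}.$$

Because $\|\Sigma f\|\le\|f\|_\mu$, the norm of this expression is at most

$$\big(1+\tau\|\hat\Sigma_n-\Sigma\|\big)\frac1n\sum_j\|f_{j+1}\|+\frac\tau n\sum_j\|f_{j+1}\|_\mu.$$

The first term is $o_p(\sqrt T)$ by (A.7) and (A.12). By (A.10), the second is $O_p(\tau k\sqrt{T/n})=O_p(T^{3/8}k)$. This proves (A.5). ∎

### A.2 Proofs of the results

#### Proof of Theorem 1

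Suppose $J_th=0$ almost surely, and let $(\dot c,\dot A,\dot B)$ be the direction represented by $h$. Differentiating (1) gives $\dot c+\dot A\lambda_t+\dot BY_t=0$. Taking the conditional variance given $\mathcal F_{t-1}$ yields $\dot B=0$. Taking it given $\mathcal F_{t-2}$ then yields $\dot AB_0=0$. Hence $h=0$, and $G$ is positive definite.

Write $\psi_t=J_t'a_t+(J_t-\bar J_t)'(s_t-a_t)$. The two terms are conditionally orthogonal, which proves (6).

For a local alternative $(h,q)$ put

$$\xi_t=h'J_t's_t+q(Y_t\mid\lambda_t)/p_0(Y_t\mid\lambda_t).$$

By (2) and A1, the first three derivatives of the log-likelihood contribution along this path have envelopes with all moments. A Taylor expansion, the information identity and the ergodic theorem give the log-likelihood ratio

$$T^{-1/2}\sum_{t=1}^T\xi_t-\tfrac12\mathrm E\xi_t^2+o_p(1).\tag{A.13}$$

The $\xi_t$ are stationary ergodic martingale differences, so the model is locally asymptotically normal.

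Let $\mathcal T$ be the space of square integrable $g(\lambda_t,Y_t)$ that are orthogonal, conditionally on $\lambda_t$, to constants and to $\mathcal A_{\lambda_t}$. Every nuisance score $q/p_0$ belongs to $\mathcal T$. To see that these scores are dense, let $g\in\mathcal T$ be orthogonal to all of them.

Take $q(y\mid\lambda)=\chi(\lambda)v(y)$, with $\chi$ smooth and compactly supported, and $v$ finitely supported and integer-valued. In Model M let $v$ have zero mass and zero mean. In Model P let it have zero margins. For $\mu$-almost every $\lambda$, it follows that $\sum_yg(\lambda,y)v(y)=0$ for all such $v$.

In Model M this makes $g(\lambda,\cdot)$ affine. In Model P all its mixed second differences vanish, so it is additive, and A3 makes the summands square integrable. In both cases $g(\lambda,\cdot)\in\mathcal A_\lambda$, so $g=0$.

The projection of $J_t's_t$ on $\mathcal T$ is $\bar J_t'(s_t-a_t)$. Hence $\psi_t$ is the efficient score, and

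$$\mathrm E[\psi_t\xi_t]=I_*h.\tag{A.14}$$

Thus $I_*^{-1}\psi_t$ lies in the closed score space and represents the local derivative of $\theta$. In a locally asymptotically normal model with a linear score space, the covariance of this representer is both the convolution bound and the local minimax bound (van der Vaart and Wellner, 1996, Thms. 3.11.2 and 3.11.5). Here that covariance is $I_*^{-1}$. ∎

#### Proof of Theorem 2

By B2, with arbitrarily high probability $\tilde\theta$ is one of a bounded number of grid points near $\theta_0$. As in Le Cam's discretization argument, it suffices to treat deterministic $h_T$. Along subsequences, one may assume that $h_T$ converges.

Write $p_t=p_0(\cdot\mid\lambda_t)$ and $\tilde p_t=p_0(\cdot\mid\tilde\lambda_t)$, and let $p_tg$ and $\tilde p_tg$ denote the corresponding means of a function $g$. Let $\psi_t(y)$ be (5) with $y$ in place of $Y_t$.

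*Step 1: consistency of the estimated score.* The summand in (9) is bounded and continuous in $(p,\lambda)$. It is locally Lipschitz in $\lambda$, with a polynomial constant that is uniform in $p$. By (A.3) and the uniform ergodic theorem, the criterion converges in probability, uniformly on $\bar{\mathcal P}$, to a constant plus

$$\int\sum_y\{p(y\mid\lambda)-p_0(y\mid\lambda)\}^2\,\mu(d\lambda).$$

Therefore $\hat p$ approaches in probability the compact set $\mathcal N=\{p\in\bar{\mathcal P}:p=p_0\text{ on }\mathcal S\}$.

For $p\in\mathcal N$ and $\lambda\in\mathcal S$, Lemma 1 gives $a_p=a$. With feedback, Lemma 2 also gives $s_p=s$. Without feedback this is not needed, since $R_t=J_t-\bar J_t=0$. We claim that

$$\frac1T\sum_t\big\|\hat\psi_t\sqrt{\tilde p_t}-\psi_t\sqrt{p_t}\big\|_{\ell^2}^2\to0\quad\text{in probability}.\tag{A.15}$$

By (A.3), (A.4) and the envelope in Lemma 1, one may replace $R_t$ by $J_t-\bar J_t$ and $\tilde J_t$ by $J_t$. Next, $\max_{t>n}|\tilde\lambda_t-\lambda_t|\to0$ in probability. Bound each remaining summand by its supremum over $p$ within distance $\varepsilon$ of $\mathcal N$, and over indices within $\varepsilon$ of $\lambda_t$. These suprema are stationary. By Lemma 1 and dominated convergence, their expectation tends to zero with $\varepsilon$. Markov's inequality proves (A.15).

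*Step 2: the bias.* The function $a_{\hat p}(\cdot\mid\lambda)$ has mean zero under $p_0(\cdot\mid\lambda)$. Hence

$$\tilde p_t\hat\psi_t=R_t'b(\tilde\lambda_t),\qquad b(\lambda)=\sum_ys_{\hat p}(y\mid\lambda)p_0(y\mid\lambda).$$

By (2) and (3), the derivatives of $b$ up to order $\nu$ are bounded by $C(1+|\lambda|)^{L(\nu+1)}$, uniformly in $\hat p$. The components of $b/w$ therefore have bounded norm in $\mathcal H$. The reproducing property and (A.5) give

$$\sum_t\omega_t\,\tilde p_t\hat\psi_t=\sum_t\omega_te_t'(b/w)(\tilde\lambda_t)=o_p(\sqrt T).\tag{A.16}$$

Without feedback the left side is zero.

*Step 3: linearization.* Let $\tilde{\mathrm P}$ agree with $\mathrm P$ on $\mathcal F_n$ and use the conditional laws $\tilde p_t$ afterwards. By (A.3), expansion (A.13) applies with $q=0$. The two measures are therefore mutually contiguous.

Put $\zeta_t(y)=\psi_t(y)1\{|\psi_t(y)|\le K\}$. By (A.15), boundedness of $\zeta_t$ and the ergodic theorem,

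$$\frac1T\sum_t\tilde p_t|\hat\psi_t-\zeta_t|^2\to\mathrm E\big[|\psi_t|^21\{|\psi_t|>K\}\big]$$

in probability under $\mathrm P$, and hence under $\tilde{\mathrm P}$. Under $\tilde{\mathrm P}$, Lenglart's inequality then shows that

$$\frac1{\sqrt T}\sum_t\omega_t\big\{(\hat\psi_t-\zeta_t)(Y_t)-\tilde p_t(\hat\psi_t-\zeta_t)\big\},\qquad\frac1T\sum_t|(\hat\psi_t-\zeta_t)(Y_t)|^2\tag{A.17}$$

both tend to zero in probability as $T\to\infty$ and then $K\to\infty$. Contiguity transfers this conclusion to $\mathrm P$. The second expression gives $\hat I\to I_*$.

For fixed $K$, a Taylor expansion of $\tilde p_t-p_t$, together with (A.3) and the ergodic theorem, gives

$$\frac1{\sqrt T}\sum_t\omega_t\{\zeta_t(Y_t)-\tilde p_t\zeta_t\}=\frac1{\sqrt T}\sum_{t=1}^T\{\zeta_t(Y_t)-p_t\zeta_t\}-\mathrm E[\zeta_t(Y_t)s_t'J_t]\,h_T+o_p(1).$$

The pilot period and the weights $\omega_t$ affect only $2n=o(T)$ terms. Combine this expansion with (A.16) and (A.17), let $K\to\infty$, and use (A.14). The result is

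$$\frac1{\sqrt T}\sum_t\omega_t\hat\psi_t(Y_t)=\frac1{\sqrt T}\sum_{t=1}^T\psi_t-I_*h_T+o_p(1).$$

Substitution in (11) proves the expansion in the theorem. Normality follows from the martingale central limit theorem. Regularity follows from (A.13), (A.14) and Le Cam's third lemma. ∎

#### Proof of Proposition 1

The first step is a version of the relation between projection entropy and contraction for iterated function systems (Feng and Hu, 2009). A direct proof is given.

Let $Z$ be an independent standard Gaussian vector. Let $\eta_k$ be the differential entropy of $\lambda_t+A_0^kZ$, and write $\mathrm{MI}$ for mutual information. Conditionally on $Y_0$, the vector $\lambda_1+A_0^{k+1}Z$ is an affine image of $\lambda_0+A_0^kZ$ with linear part $A_0$. By stationarity,

$$\eta_{k+1}-\eta_k=\mathrm{MI}(Y_0;\lambda_1+A_0^{k+1}Z)-\mathrm{MI}(Y_0;\lambda_0+A_0^kZ)+\log|\det A_0|.$$

The mutual informations are at most $H(Y_0)<\infty$. They converge to their noiseless values, by data processing and lower semicontinuity. Finite variance bounds $\eta_k$ above, so the limit of the increments is nonpositive. Thus

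$$H(Y_0\mid\lambda_1)\ge H(Y_0\mid\lambda_0)+\log|\det A_0|.$$

On the other hand, add an independent uniform vector on $[0,1]^d$ to $Y_0$ and subtract the linear regression. The Gaussian maximum entropy bound gives

$$H(Y_0\mid\lambda_1,J_1)\le\tfrac12\log\det\{2\pi e(S+\mathrm{Id}/12)\}.$$

If $J_1$ were a function of $\lambda_1$, these two inequalities would contradict (7).

For $d=1$, the derivatives in $c$ and $B$ are affine in $\lambda_t$. The regressors therefore reduce to $x_t=(\lambda_t,\partial\lambda_t/\partial A)$. Their covariance is nonsingular, because the second component is nonconstant and $\mathcal F_{t-2}$-measurable, whereas the first is not $\mathcal F_{t-2}$-measurable.

The affine map $(x_0,Y_0)\mapsto(x_1,Y_0)$ has determinant $A_0^2$. Comparing covariance determinants gives

$$S\det\operatorname{Var}(x_1)=A_0^4\,\mathrm EV_t\,\det\operatorname{Var}(x_0).$$

Hence $S=A_0^4\,\mathrm EV_t$, and (8) follows. ∎

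#### Proof of Proposition 2

(i) Debaly and Truquet (2019, Thms. 1 and 4) consider a nonnegative linear recursion driven by i.i.d. vectors of unit Poisson processes. They prove that $\rho(A+B)<1$ gives a stationary ergodic solution with all moments. This is A1.

Run two copies of the chain with the same Poisson processes. Componentwise, their differences satisfy

$$\mathrm E|\Delta Y_t|=\mathrm E|\Delta\lambda_t|,\qquad\mathrm E|\Delta\lambda_{t+1}|\le(A_0+B_0)\,\mathrm E|\Delta\lambda_t|.$$

The recursion $J_{t+1}h=A_0J_th+\dot c+\dot A\lambda_t+\dot BY_t$ then gives A2. Condition (3) follows from the Poisson margins and Hölder's inequality.

To prove (2), put $k=1+\max_iy_i$. The event $\{Y=y\}$ involves only the first $k$ waiting-time vectors. The log-density of $W_l$ is

$$-\sum_iW_{i,l}-\tfrac12Z_l'(\Gamma_l^{-1}-\mathrm{Id})Z_l-\tfrac12\log\det\Gamma_l.$$

The event contains the box on which $W_{i,l}\in[\underline c/(2k),\underline c/k]$ for $l\le y_i$ and $W_{i,l}\in[\lambda_i+1,\lambda_i+2]$ for $y_i<l\le k$. Since $Z_{i,l}^2\le C(1+W_{i,l}+|\log W_{i,l}|)$, it follows that

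$$0\le-\log p_0(y\mid\lambda)\le Ck(1+|\lambda|+\log k).\tag{A.18}$$

Now rescale $W_{i,l}$ by $\lambda_i$, so that the region of integration no longer depends on $\lambda$. Let $\Psi(z)=-\log\{1-\Phi(z)\}$ and $\kappa=\Psi/\Psi'$. Differentiation in $\log\lambda_i$ acts on the Gaussian coordinates as $\kappa(z)\partial_z$. Moreover,

$$\Psi''=\Psi'(\Psi'-z),\qquad\kappa'=1-\kappa(\Psi'-z),\qquad0\le\kappa,\Psi'\le C(1+|z|).$$

Thus every derivative of the rescaled density, divided by that density, is bounded by a polynomial in $k$ and $|Z|$, where $Z=(Z_1,\dots,Z_k)$. Consequently,

$$\frac{|\partial_\lambda^\alpha p_0(y\mid\lambda)|}{p_0(y\mid\lambda)}\le C\,\mathrm E\{(k+|Z|)^C\mid Y=y\}\le C\{k-\log p_0(y\mid\lambda)\}^C.$$

The last inequality uses $\mathrm P(|Z|^2>x)\le2^{kd}e^{-x/(4d)}$. With (A.18), this proves (2).

For (4), write $Z_l=\sqrt\delta\,\xi_l+\bar Z_l$, with independent Gaussian terms and $\xi_l$ standard. Generate $Y'$ from the same $\bar Z_l$ and fresh $\xi_l$. Given all the $\bar Z_l$, the differences $g_i(Y_i)-g_i(Y_i')$ are independent and symmetric. Allowing infinite values,

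$$4\operatorname{Var}\Big(\sum_ig_i(Y_i)\Big)\ge\sum_i\mathrm E\{g_i(Y_i)-g_i(Y_i')\}^2\ge2\delta\sum_i\operatorname{Var}g_i(Y_i).$$

For bounded $g_i$, the second inequality follows from the Hermite expansion, because the two Gaussian sequences generating coordinate $i$ have correlation $1-\delta$. Clipping extends it to arbitrary $g_i$. This proves A3.

(ii) Fix $\lambda$ and $i\ne j$. First we show that

$$\mathrm E(Y_j\mid Y_i=k)=o(k).\tag{A.19}$$

Given $Y_i=k$, the density of $W_{i,1}$ is $k\lambda_i^{-1}(1-x/\lambda_i)^{k-1}$ on $[0,\lambda_i]$. It is at most $Ck$ times the exponential density, and $kW_{i,1}$ is tight. Given all waiting times of coordinate $i$, the law of $W_{j,1}$ depends only on $W_{i,1}$. Therefore, for every $x$,

$$\mathrm P(W_{i,1}\vee W_{j,1}\le x/k\mid Y_i=k)\le Ck\,\mathrm P(W_{i,1}\vee W_{j,1}\le x/k)\to0.$$

The limit holds because a nonsingular Gaussian copula has no tail dependence (Sibuya, 1960). Hence $kW_{j,1}\to\infty$ in conditional probability.

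The first $k$ pairs of waiting times are conditionally exchangeable. Thus $\sum_{l\le\varepsilon k}W_{j,l}\to\infty$ in probability for every $\varepsilon\in(0,1)$, and so $Y_j/k\to0$. Finally, $Y_j$ is at most $k+1$ plus a Poisson$(\lambda_j)$ variable independent of the conditioning event. This gives uniform integrability and proves (A.19).

Next, $\{Y_i=0\}=\{W_{i,1}>\lambda_i\}$ and

$$\mathrm E(Y_j\mid W_1)=(1+\lambda_j-W_{j,1})1\{W_{j,1}\le\lambda_j\}.$$

If $\Gamma_{ij}\ne0$, the regression of this quantity on $Z_{i,1}$ is strictly monotone. Hence

$$\mathrm E(Y_j\mid Y_i=0)\ne\lambda_j.\tag{A.20}$$

Suppose that $\beta'(\mathcal K-V^{-1})\beta=0$ in Model P. Then $\beta'a=\gamma'(Y-\lambda)$ with $\gamma=V^{-1}\beta$. By (A.1), the function $\sum_{j\ne i}\gamma_j\mathrm E(Y_j-\lambda_j\mid Y_i)$ is a multiple of $Y_i-\lambda_i$. By (A.19), it is zero.

If $\mathcal K=V^{-1}$, then $\gamma$ can be any coordinate vector, which contradicts (A.20). If $d=2$, then (A.20) forces $\gamma=0$, so $\mathcal K-V^{-1}$ is positive definite.

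These conclusions hold at every $\lambda$. The matrix $J_t$ has rank $d$, because its intercept block is $(\mathrm{Id}-A_0)^{-1}$. Also, $J_th$ is not almost surely zero when $h\ne0$. Formula (6) now gives the assertions about $I_P$. For $d=2$, the matrix $\mathcal I-V^{-1}\ge\mathcal K-V^{-1}$ is positive definite, so the assertion about $I_M$ follows from (6) and Proposition 1. ∎

#### Proof of Proposition 3

Take $\underline c<1$, $A\equiv0$, $c_0=(1,1)'$ and a diagonal $B$ with $B_0=\varepsilon\,\mathrm{Id}$. Let $\Gamma_1$ have correlation $1-\varepsilon$, and let $\Gamma_l=\mathrm{Id}$ for $l\ge2$. Proposition 2(i) applies.

Given the first waiting times, the counts are independent, with variances $(\lambda_i-W_{i,1})_+$. Since $\lambda_{i,t}\ge1$, it follows that $V_t\ge e^{-1}\mathrm{Id}$. The diagonal entry of $G$ for $c_1$ is therefore at most $e$.

The additive function $g=1\{Y_1=0\}-1\{Y_2=0\}$ has covariance $-e^{-\lambda_1}$ with the first component of $s$. By the Cauchy–Schwarz inequality,

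$$\mathcal K_{11}(\lambda)\ge e^{-2\lambda_1}/\mathrm E(g^2\mid\lambda).$$

As $\varepsilon\to0$, $\lambda_t\to(1,1)'$ in probability and the denominator tends to zero. By (6) and Fatou's lemma, the corresponding entry of $I_P$ diverges. So does the largest eigenvalue of $G^{-1}I_P$, which equals $\max_\beta\beta'G^{-1}\beta/\beta'I_P^{-1}\beta$. ∎

#### Proof of Proposition 4

The two Poisson counts form a bivariate linear autoregression with spectral radius $A_0+B_0$. Conditions A1 and A2 follow as in Proposition 2, and B1 holds because $d=1$.

The function $e^{3\lambda/4}p_0(y\mid\lambda)$ is a polynomial in $\lambda$ of degree $y$, with nonnegative coefficients and leading term $(\lambda/2)^y/y!$. This gives (2). The moment generating function gives (3).

The score is $\mathrm E(N+N'\mid Y=y)/\lambda-3/4$, where $N$ and $N'$ are the two counts. The conditional expectation equals $0$ at $y=0$ and $1$ at $y=1$, and is less than $2$ at $y=2$. The score is therefore nonlinear, and $\mathcal I>V^{-1}$ at every $\lambda$.

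Here $V=3\lambda/2$. By the local limit theorem, $\sqrt V\,p_0(y\mid\lambda)$ approaches the standard normal density at $(y-\lambda)/\sqrt V$, uniformly in $y$, as $\lambda\to\infty$. Fatou's lemma shows that the entropy of $p_0(\cdot\mid\lambda)$ is at least $\tfrac12\log(2\pi eV)-o(1)$.

As $c_0\to\infty$, the ratio $\lambda_t/\mathrm E\lambda_t$ is bounded below by a positive constant. It tends to one in $L^2$, because $\operatorname{Var}\lambda_t=O(c_0)$. The left side of (8) is thus at least $\{1-o(1)\}\mathrm EV_t$, while $\mathrm EV_t\to\infty$. Since $A_0<1$, condition (8) eventually holds. Proposition 1 and (6) complete the proof. ∎

## References

Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. *Journal of Econometrics* 237.

Armillotta, M. (2023). Two-stage weighted least squares estimator of multivariate non-negative observation-driven models. arXiv:2310.13487.

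Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* 19.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *Journal of the American Statistical Association* 101.

Debaly, Z. M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Annals of Statistics* 25.

Drost, F. C. and Werker, B. J. M. (2004). Semiparametric duration models. *Journal of Business & Economic Statistics* 22.

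Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics* 62.

Fokianos, K., Støve, B., Tjøstheim, D. and Doukhan, P. (2020). Multivariate count autoregression. *Bernoulli* 26.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Annals of Statistics* 41.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics* 11.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vovk, V. (2007). Non-asymptotic calibration and resolution. *Theoretical Computer Science* 387.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. *Annals of Statistics* 24.
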